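# A Short Proof of the Optimal Minimax Rate of Specification Testing in Instrumental Variable Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hitomi, Iwasawa, and Nishiyama (2021) showed that a parametric regression model with $d$ instruments can be tested against alternatives of Hölder smoothness $r\ge d/4$ at the rate $n^{-2r/(d+4r)}$, and at no faster rate. This note gives a short, self-contained proof under weaker assumptions. The upper bound follows from sample splitting and one second-moment inequality, used twice. In the lower bound, a counting argument replaces the analysis of the best-fitting parameter. The test involves no unknown constants, and the boundary case $r=d/4$ needs no separate treatment.

**Keywords:** optimal minimax rate; specification test; instrumental variable regression; sample splitting

**JEL Classification:** C12; C14

## 1 Introduction

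The minimax approach to specification testing asks how far a smooth alternative must be from the null model before some test detects it uniformly (Ingster, 1993). Guerre and Lavergne (2002) answered this question for non-linear regression. Theorem 1 of Hitomi, Iwasawa, and Nishiyama (2021), henceforth HIN, extends the answer to instrumental variable (IV) regression.

The proof in HIN is long for two reasons. First, the upper bound uses a statistic in which the same observations determine the parameter estimate, the residuals, and random cell weights. Its analysis requires expansions around a pseudo-true value, a martingale central limit theorem, and results of Guerre and Lavergne (2002) on cell counts and histogram approximation. Second, the lower bound requires an expansion of the best-fitting parameter, to show that the perturbed functions stay away from the null model.

This note avoids both analyses. For the upper bound, we estimate the parameter on a separate subsample. An alternative is far from *every* member of the model, so the behavior of the estimator is then irrelevant to power. The statistic is the inner product of two independent sample means, and its second moment is bounded by the triangle inequality. The same bound justifies the critical value. For the lower bound, we observe that polynomially many small balls cover the model, while each ball contains an exponentially small fraction of the perturbations.

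The ingredients have precedents. The closest is Robins and van der Vaart (2006), who build confidence sets by estimating the squared distance to a pilot estimator on an independent sample. Their regression example takes the design distribution and a variance bound as known, which we do not. Inner products of two subsample means are the cross U-statistics studied by Kim and Ramdas (2024). Piecewise polynomials are used by Guerre and Lavergne (2005), whose test for least squares regression also does without identification. The random-sign prior and its second-moment analysis are Ingster's method (Ingster, 1993; Ingster & Suslina, 2003), and the counting step is of the Varshamov–Gilbert type (Tsybakov, 2009). Our contribution is to combine these devices so that little remains to be calculated.

Later work has pursued other extensions. Breunig and Chen (2024) and Ai, Chen, and Wu (2027) construct adaptive tests for non-parametric mean and quantile IV models from leave-one-out statistics with full-sample restricted fits. Sang, Lin, and Zhu (2026) study spectrally regularized tests of parametric regression. Like HIN, they assume uniform $\sqrt n$-convergence of the estimator under the alternative and a non-singular gradient matrix. Neither condition is needed here.

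Section 2 sets out the testing problem, and Section 3 states the theorem. Section 4 constructs the test, and Section 5 concludes. The proofs are in Appendix A.

## 2 Framework

Let $(Y,X,Z)\in\mathbb R\times\mathbb R^{l_x}\times\mathbb R^{d}$, where $d$ is the $l_z$ of HIN. The specification is $Y=g(X,\theta)+u$ with $E(u|Z)=0$, for a known $g$ and some $\theta$ in a compact set $\Theta\subset\mathbb R^{l_\theta}$. Write

$$m(Z)=E(Y|Z),\qquad \omega=Y-m(Z),\qquad g_\theta(Z)=E[g(X,\theta)|Z].$$

The null hypothesis is

$$H_0:\ m=g_{\theta_0}\ \text{ for some }\theta_0\in\Theta .$$

The instruments have a density $f$ on $[0,1]^d$. Put $\|\psi\|_f^2=E[\psi(Z)^2]$ and $\|\psi\|_2^2=\int\psi^2$. For vectors and matrices, $\|\cdot\|$ is the Euclidean (Frobenius) norm. Given an integer $k\ge0$ and $s\in(0,1]$, let $\mathcal M_{L,s,k}$ be the ball of radius $L$ for the Hölder norm

$$\|\psi\|_{s,k}=\sum_{j=0}^k\max_{|\tau|=j}\sup_z|D^\tau\psi(z)|+\max_{|\tau|=k}\sup_{y\ne z}\frac{|D^\tau\psi(y)-D^\tau\psi(z)|}{\|y-z\|^s}.$$

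The alternatives at distance $\rho$ are

$$\mathcal M(\rho)=\Big\{m\in\mathcal M_{L,s,k}:\ \inf_{\theta\in\Theta}\|m-g_\theta\|_f\ge\rho\Big\}.$$

Throughout,

$$r=s+k,\qquad \rho_n=n^{-2r/(d+4r)}.$$

The law of $(X,Z)$ is fixed and unknown. The admissible laws of $(Y,X,Z)$ may be any family satisfying the assumptions below. We write $P_m$ for an admissible law with conditional mean $m$, and a supremum over $m$ extends over all such laws. A test $t_n\in\{0,1\}$ has *asymptotic level* $\alpha$ if $\sup_{m\in H_0}P_m(t_n=1)\le\alpha+o(1)$.

The positive constants $c$ and $C$ may change from line to line and depend only on the quantities in the assumptions. We write $x\asymp y$ for $cy\le x\le Cy$.

## 3 Optimal Minimax Rate

The proof uses five conditions.

**Assumption 1.** *The $n$ observations are i.i.d., and $E(\omega^4|Z)\le M<\infty$.*

**Assumption 2.** *$0<\underline f\le f\le\overline f<\infty$ on $[0,1]^d$.*

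**Assumption 3.** *(i) $\|g_\theta-g_{\tilde\theta}\|_f\le C\|\theta-\tilde\theta\|$ on $\Theta$. (ii) $G=\sup_{\theta\in\Theta}|g(X,\theta)|$ satisfies $E(G^4)<\infty$.*

**Assumption 4.** *$\|g_\theta\|_{s,k}\le L$ for all $\theta\in\Theta$, with strict inequality for at least one $\theta$.*

**Assumption 5.** *There is an estimator $\hat\theta_n\in\Theta$ such that $\hat\theta_n-\theta_0=o_p(\rho_n)$ uniformly over $H_0$.*

These follow from Assumptions 1–11 of HIN, read with two conventions on which the original proof also relies. The bounds on the derivatives of $g$ hold along segments joining points of $\Theta$, and the radius $L_{\mathcal M}$ in their Assumption 8 is strictly less than $L$.[^1]

Assumptions 1, 2, and 4 are then contained in their Assumptions 1, 2, and 8. Assumption 3(i) follows from their Assumptions 3 and 5 by the mean value theorem. For 3(ii), choose an affine basis $\theta^0,\dots,\theta^l\in\Theta$ of the affine hull of $\Theta$. Each $\theta\in\Theta$ equals $\sum_j\lambda_j\theta^j$, with bounded weights that sum to one. Expand each $g(X,\theta^j)$ around $\theta$ and add with these weights. The linear terms cancel, so

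$$G\le C\sum_j|g(X,\theta^j)|+C\sup_\theta\|\partial_\theta^2g(X,\theta)\|,$$

and their Assumptions 4 and 6 apply.

Finally, their Assumptions 10 and 11 give uniform $\sqrt n$-consistency under $H_0$, and $n^{-1/2}=o(\rho_n)$. Moving an estimate to a nearest point of $\Theta$ at most doubles its error, so Assumption 5 holds.

**Theorem 1. (Optimal Minimax Rate)** *Let Assumptions 1–5 hold, let $r\ge d/4$, and fix $\alpha\in(0,1)$. Then $\rho_n$ is the optimal minimax rate, in the following sense.*

*(i) Suppose that, for every $m\in\mathcal M_{L,s,k}$, the law with $\omega\sim N(0,1)$ independent of $(X,Z)$ is admissible. If $\epsilon_n=o(\rho_n)$, every test of asymptotic level $\alpha$ satisfies*

$$\sup_{m\in\mathcal M(\epsilon_n)}P_m(t_n=0)\ge1-\alpha+o(1).$$

*(ii) There is a test of asymptotic level $\alpha$ such that, for every $\beta>0$, some constant $\kappa$ gives*

$$\sup_{m\in\mathcal M(\kappa\rho_n)}P_m(t_n=0)\le\beta+o(1).$$

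The lower bound of HIN, their Proposition A1, is also stated for Gaussian errors. The family of laws with $\omega|Z\sim N(0,1)$ contains the laws named in (i), so it is covered. We specify the joint law with $X$ because a test may use $X$: if $X=Z+\omega$ were known to hold, $m(Z)$ would be observed without error. Part (i) allows endogeneity, since under the null $u=\omega+g_{\theta_0}(Z)-g(X,\theta_0)$.

[^1]: Some strict inequality is necessary for the lower bound. Take $d=s=1$, $k=0$, $g(x,\theta)=\theta$, and $\Theta=\{L\}$. Every $m\in\mathcal M_{L,s,k}$ then satisfies $0\le\sup(L-m)\le2\inf(L-m)$, so the sample mean detects alternatives at the rate $n^{-1/2}$.

## 4 Split-sample Test

Partition $[0,1]^d$ into $J=h^{-d}$ cubes $I$ with side $h=1/\lceil n^{2/(d+4r)}\rceil$ and lower corners $z_I$. Then

$$h^r\asymp\rho_n,\qquad J\asymp n^2\rho_n^4,\qquad n\rho_n^4\le1. \tag{1}$$

The last relation is the condition $r\ge d/4$. In particular, $J=O(n)$.

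Let the vector $p_0$ be a basis of the polynomials of degree at most $k$, orthonormal in $L^2([0,1]^d)$. Set

$$p_I(z)=\sqrt J\,p_0\Big(\frac{z-z_I}{h}\Big)\mathbf 1\{z\in I\}.$$

The stacked vector $p=(p_I)_I$ is a Lebesgue-orthonormal basis of the piecewise polynomials, and $\|p_I(z)\|^2\le CJ\,\mathbf 1\{z\in I\}$.

Set aside two subsamples of size $N=\lfloor n/3\rfloor$, and compute $\hat\theta$ from the remaining observations. With $u=Y-g(X,\hat\theta)$, define

$$V_I=u\,p_I(Z),\qquad W_I=\|V_I\|^2,\qquad V=(V_I)_I,\qquad W=(W_I)_I .$$

Let $\bar V_j$ and $\bar W_j$ be the averages of $V$ and $W$ over subsample $j=1,2$. The statistic, its scale estimate, and the test are

$$T=\bar V_1'\bar V_2,\qquad \hat v=\frac{(\bar W_1'\bar W_2+J)^{1/2}}{N},\qquad t_n=\mathbf 1\{T>\hat v/\sqrt\alpha\}. \tag{2}$$

The term $J$ in $\hat v$ removes the need for a lower bound on the error variance.

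**Proposition 1. (Rate Optimality)** *Under Assumptions 1–5 and $r\ge d/4$, the test (2) has the level and power stated in Theorem 1(ii).*

The test uses the smoothness $r$, as does that of HIN. It does not use $f$, $L$, or any moment bound. If Assumption 5 holds only pointwise, the level holds pointwise and the power statement is unchanged.

## 5 Conclusion

The optimal minimax rate for IV specification testing follows from second moments and a union bound. The proof needs no smoothness of the instrument density or the error variance, no rank condition, and no convergence of the estimator under the alternative.

The test (2) is designed to make the proof short. Its critical value is conservative, and we derive no limiting distribution, since the rate does not require one. We have also not reproved the separate results of HIN on the kernel test of Zheng (1996), their Theorems 2 and 3. Appendix A-3 shows that the bandwidth conditions stated for those results in the discussion paper are not sufficient.

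## APPENDIX A: Proofs

### A-1 Proof of Theorem 1

Part (ii) is Proposition 1, proved in A-2. We prove (i).

Choose $\theta_0$ with $\|g_{\theta_0}\|_{s,k}<L$. Fix a non-zero $C^\infty$ function $\phi$, compactly supported in $(0,1)^d$, with $|\phi|\le1$, and let $\phi_I(z)=\phi((z-z_I)/h)$. For a fixed $\lambda\in(0,1]$ and independent uniform signs $b=(b_I)_I$, put

$$a=\lambda h^r,\qquad \psi_b=a\sum_Ib_I\phi_I,\qquad m_b=g_{\theta_0}+\psi_b .$$

The norm $A=\|\psi_b\|_2=a\|\phi\|_2\asymp\lambda\rho_n$ does not depend on $b$.

*Smoothness.* We have $\psi_b(z)=\lambda h^rF(z/h)$, where $F$ is a signed sum of translates of $\phi$ with disjoint supports. The derivatives of $F$ up to order $k+1$ are bounded by $C$, so its Hölder norm on $\mathbb R^d$ is at most $C$. Rescaling gives $\|\psi_b\|_{s,k}\le C\lambda$. Hence $m_b\in\mathcal M_{L,s,k}$ for all $b$ and $n$ once $\lambda$ is small.

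*Separation.* Fix $\theta$ and write $\Delta=g_\theta-g_{\theta_0}$. On every cube with $b_I\int\Delta\phi_I\le0$,

$$\int_I(\psi_b-\Delta)^2\ge\int_I\psi_b^2=A^2/J .$$

These $J$ sign events are independent, and each has probability at least $1/2$. By Hoeffding's (1963) inequality, the probability that fewer than $J/4$ of them occur is at most $e^{-J/8}$. Thus $\|m_b-g_\theta\|_2\ge A/2$ except with probability at most $e^{-J/8}$.

By Assumptions 2 and 3(i), the family $\{g_\theta\}$ is covered by $O(A^{-l_\theta})$ balls of $\|\cdot\|_2$-radius $A/4$ centered in the family. Since $J$ and $1/A$ grow as positive powers of $n$, we have $A^{-l_\theta}e^{-J/8}\to0$. A union bound over the centers shows that, with probability tending to one,

$$\inf_\theta\|m_b-g_\theta\|_f\ge\underline f^{1/2}A/4\ge\epsilon_n,\qquad\text{so that}\quad m_b\in\mathcal M(\epsilon_n). \tag{A.1}$$

*Likelihood ratio.* Let $P_0$ and $P_b$ be the laws of the whole sample under $g_{\theta_0}$ and $m_b$, with the Gaussian errors in (i). With $\omega_i=Y_i-g_{\theta_0}(Z_i)$,

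$$\ell_b=\frac{dP_b}{dP_0}=\prod_{i=1}^n\exp\{\omega_i\psi_b(Z_i)-\psi_b(Z_i)^2/2\}.$$

Let $\tilde b$ be an independent copy of $b$, and let $w_I=E[\phi_I(Z)^2]\le\overline f/J$. Integrating out the errors and using $e^x\le1+x+x^2$ for $|x|\le1$ gives

$$E_0(\ell_b\ell_{\tilde b})=\big(Ee^{\psi_b(Z)\psi_{\tilde b}(Z)}\big)^n\le\exp\Big(na^4+na^2\sum_Ib_I\tilde b_Iw_I\Big).$$

Let $\bar\ell$ be the average of $\ell_b$ over $b$. Averaging over both sets of signs, and using $\cosh x\le e^{x^2/2}$ and (1), we obtain

$$E_0(\bar\ell^2)\le e^{na^4}\prod_I\cosh(na^2w_I)\le\exp\Big(na^4+\frac{\overline f^2n^2a^4}{2J}\Big)\le e^{C\lambda^4}.$$

Since $E_0\bar\ell=1$, it follows that $E_0|\bar\ell-1|\le(e^{C\lambda^4}-1)^{1/2}$. By (A.1), any test of asymptotic level $\alpha$ therefore satisfies

$$\sup_{m\in\mathcal M(\epsilon_n)}P_m(t_n=0)\ge E_0[\bar\ell(1-t_n)]-o(1)\ge1-\alpha-(e^{C\lambda^4}-1)^{1/2}-o(1).$$

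Let $n\to\infty$ and then $\lambda\to0$. ∎

### A-2 Proof of Proposition 1

We condition on the observations that produce $\hat\theta$. Thus $\hat\theta$ is a fixed point $\theta\in\Theta$, and

$$\mu=EV=E[\delta(Z)p(Z)],\qquad\text{where }\delta=m-g_\theta .$$

All bounds and limits in the lemmas are uniform in $\theta\in\Theta$ and $m\in\mathcal M_{L,s,k}$. This class includes the null by Assumption 4.

**Lemma 1.** *Let $\bar\xi_1$ and $\bar\xi_2$ be the means of two independent samples of size $N$ from a square-integrable vector $\xi$, and let $v\ge\|E\xi\xi'\|/N$. Then $S=\bar\xi_1'\bar\xi_2$ satisfies*

$$ES=\|E\xi\|^2,\qquad E(S^2)\le(ES+v)^2,\qquad \operatorname{var}(S)\le2v\,ES+v^2 .$$

*Proof.* Let $Q=E\bar\xi_1\bar\xi_1'=(1-1/N)(E\xi)(E\xi)'+E\xi\xi'/N$. Independence gives the mean, and also $E(S^2)=\operatorname{tr}(Q^2)=\|Q\|^2$. The triangle inequality gives $\|Q\|\le\|E\xi\|^2+v$. Subtracting $(ES)^2$ from the second moment gives the variance bound. ∎

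**Lemma 2.** $\ \underline f^{1/2}(\|\delta\|_f-C\rho_n)\le\|\mu\|\le\overline f^{1/2}\|\delta\|_f$.

*Proof.* Bessel's inequality gives $\|\mu\|^2\le\int\delta^2f^2\le\overline f\|\delta\|_f^2$.

Since $\|\delta\|_{s,k}\le2L$, Taylor's theorem on each cube gives a piecewise polynomial $q=\gamma'p$ with $\sup|\delta-q|\le Ch^r$. If $q=0$, the lower bound is trivial by (1). Otherwise,

$$\|\gamma\|\,\|\mu\|\ge\gamma'\mu=E[q(Z)\delta(Z)]\ge\|q\|_f(\|q\|_f-Ch^r).$$

Now use $\|\gamma\|=\|q\|_2\le\underline f^{-1/2}\|q\|_f$, divide by $\|q\|_f$, and apply $\|q\|_f\ge\|\delta\|_f-Ch^r$ and (1). ∎

**Lemma 3.** *Let $v=(\|EW\|^2+J)^{1/2}/N$. Then $v\ge\|EVV'\|/N$, $v\asymp\rho_n^2$, and $\hat v/v\xrightarrow{p}1$.*

*Proof.* The cubes are disjoint, so $EVV'$ is block diagonal. Its block for $I$ has norm at most $E\|V_I\|^2=EW_I$. Hence $\|EVV'\|\le\|EW\|$, which gives the first claim.

Let $e_I=E[u^4\mathbf 1\{Z\in I\}]$. Since $|u|\le|\omega|+L+G$, we have $e_I\le CE[(1+G^4)\mathbf 1\{Z\in I\}]$. As $G^4$ is integrable and $P(Z\in I)\le\overline f/J\to0$, it follows that $\sum_Ie_I\le C$ and $\max_Ie_I\to0$. The bound on $p_I$ and the Cauchy–Schwarz inequality give

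$$E(W_I^2)\le CJ^2e_I,\qquad (EW_I)^2\le P(Z\in I)E(W_I^2)\le CJe_I .$$

Thus $\|EW\|^2\le CJ$, and $v\asymp\sqrt J/n\asymp\rho_n^2$ by (1).

Finally, $EWW'$ is diagonal and $J=O(N)$, so

$$\|EWW'\|/N\le C\frac{J^2}{N}\Big(\sum_Ie_I^2\Big)^{1/2}=o(J).$$

By Lemma 1 with $\xi=W$, the variable $N^2\hat v^2$ has mean $N^2v^2\ge J$ and variance $o(J^2)$. Chebyshev's inequality gives the last claim. ∎

We now apply Lemma 1 with $\xi=V$ and the $v$ of Lemma 3.

*Level.* Fix $\eta\in(0,1)$. Under $H_0$, Lemma 2 and Assumption 3(i) give $\|\mu\|\le C\|\hat\theta-\theta_0\|$. The estimator uses at least $n/3$ observations, so by Assumption 5 it takes a value for which $\|\mu\|^2\le\eta v$ with probability tending to one, uniformly over $H_0$. Given such a value, Lemma 3 and Markov's inequality bound the rejection probability by

$$P\big(T>(1-\eta)v/\sqrt\alpha\big)+o(1)\le\frac{\alpha E(T^2)}{(1-\eta)^2v^2}+o(1)\le\alpha\Big(\frac{1+\eta}{1-\eta}\Big)^2+o(1).$$

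Average over $\hat\theta$, let $n\to\infty$, and then let $\eta\to0$.

*Power.* If $m\in\mathcal M(\kappa\rho_n)$, then $\|\delta\|_f\ge\kappa\rho_n$ whatever the value of $\hat\theta$. For large $\kappa$, Lemmas 2 and 3 give

$$x:=\|\mu\|^2/v\ge c\kappa^2\ge4/\sqrt\alpha .$$

On the event $\hat v\le2v$, acceptance therefore implies $T\le2v/\sqrt\alpha\le\|\mu\|^2/2$. Since $ET=\|\mu\|^2$, Chebyshev's inequality bounds the acceptance probability by

$$\frac{4\operatorname{var}(T)}{\|\mu\|^4}+o(1)\le\frac8x+\frac4{x^2}+o(1).$$

For large $\kappa$, this is at most $\beta+o(1)$ uniformly in $m$ and $\hat\theta$. This proves Proposition 1 and completes the proof of Theorem 1. ∎

### A-3 A Remark on the Kernel Test

This remark supports the last sentence of Section 5 and is not used above.

Take $d=s=1$, $k=0$, $g(x,\theta)=\theta$, and $\Theta=\{0\}$. Let $X=Z$ be uniform, with independent $N(0,1)$ errors, so that $\rho_n=n^{-2/5}$. Let $K_h=K(\cdot/h)/h$ be the Gaussian kernel with $h=n^{-1/5}$. This bandwidth meets the conditions of Theorems 2 and 3 of HIN, with $q_k=q_z=2$ in their notation. Their test studentizes

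$$U=\frac{h^{1/2}}{n-1}\sum_{i\ne j}K_h(Z_i-Z_j)Y_iY_j .$$

Fix any $\kappa$, and let $m(z)=\sqrt2\kappa\rho_n\cos(2\pi\nu z)$ on $[0,1]$, extended by zero, with $\nu=\lceil n^{3/8}\rceil$. Since $\nu\rho_n\to0$, we have $m\in\mathcal M(\kappa\rho_n)$ for large $n$. Integration by parts gives

$$\sup|K_h*m|=O(\rho_n/(\nu h))=o(n^{-1/2}).$$

Passing from $Y_i=\omega_i$ to $Y_i=m(Z_i)+\omega_i$ changes $U$ by $nh^{1/2}$ times a U-statistic with kernel $H=K_h(Z_1-Z_2)(Y_1Y_2-\omega_1\omega_2)$. Here

$$E(H|Y_1,Z_1)=Y_1(K_h*m)(Z_1),\qquad E(H^2)=O(\rho_n^2/h).$$

The change therefore has mean $o(nh^{1/2}\rho_nn^{-1/2})=o(1)$. Its variance is at most

$$Cnh\,E[E(H|Y_1,Z_1)^2]+Ch\,E(H^2)=o(1).$$

The variance estimator is the average of $2hK_h(Z_i-Z_j)^2Y_i^2Y_j^2$ over $i\neq j$. It changes by $O(\rho_n)$ in mean absolute value and has a positive limit under the null. Hence the standard normal null limit (Zheng, 1996) persists under $m$, and the power tends to $\alpha$ for every $\kappa$. The kernel test is thus not rate optimal at this bandwidth.
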